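\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[letterpaper,textwidth=6.5in,textheight=8.95in,centering]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\Delta t}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hd}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\dist}{\operatorname{dist}}
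\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title[Limits of Boundary-Stopped Cubature Schemes]
{Limits of Boundary-Stopped Positive Cubature Schemes on Irregular Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study which boundary condition a first-contact stopped cubature scheme
imposes when the domain has no smooth barrier. For constant diffusion
without drift or control, on any bounded open set, the scheme converges in
mean square over grid translations as \(h\to0\) and then \(\dt\to0\). The
limit takes the boundary data along almost every line in each branch
direction. For nondegenerate diffusion, it is the Dirichlet solution for all
data if and only if sets with null projections in these directions can be
deleted from the complement without loss of capacity. For the heat equation
and a boundary of \(\sigma\)-finite area, almost every rotation of the
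cubature keeps the rectifiable part of the boundary and discards the rest,
and \(\dt,h^2/\dt\to0\) suffices. For uniformly parabolic
Hamilton--Jacobi--Bellman equations, we prove uniform convergence of the
fully discrete scheme under a topological condition. It allows Lipschitz
cracks and all bounded planar domains whose complement has no one-point
component. Without this condition, controls can change the type of the
boundary condition. On a disk minus a Cantor dust, with grid lines avoiding
the dust, three control sets for the same heat equation give three limits:
the Dirichlet solution, the solution on the whole disk, and the solution of
a thin obstacle problem.
\end{abstract}

\maketitle

\section{Introduction}

Exit problems in stochastic control lead to Hamilton--Jacobi--Bellman (HJB)
equations with Dirichlet data. A monotone, stable, and consistent scheme for
such an equation converges if comparison holds for the weak form of the
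boundary condition \cite{BS,CIL}. That hypothesis is stronger than
comparison for pointwise boundary values, as Jensen and Smears \cite{JS}
point out. It fails for the heat equation on a slit disk, where the solution
on the whole disk is also a weak Dirichlet solution. On such a domain, the
boundary treatment decides which solution is computed.

Semi-Lagrangian schemes \cite{DJ} sample the solution along branches of
length about \(\sqrt\dt\), and these branches must be modified near the
boundary. Shortening a stencil arm and adjusting its weight goes back to
Shortley and Weller \cite{SW}. Reisinger and Rotaetxe Arto \cite{RR} study
this truncation for HJB equations. Carlini, Picarelli, and Silva \cite{CPS}
stop each branch in space and time at its first contact and restore the
moments by reweighting. Xu and Yue \cite{XY} extend the construction to all
centrally symmetric positive cubatures of degree two. They prove error
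bounds under a common strict \(C^{2,\gamma}\) barrier, in the framework of
Picarelli, Reisinger, and Rotaetxe Arto \cite{PRR}. They also observe that
rotating the diffusion factor changes the scheme but not the equation
\cite[Remark~3.2]{XY}. Under their assumptions, the limit is unaffected.

The present work asks what first-contact stopping detects when there is no
such barrier. The rule makes sense on every open set, and it detects slits
that a test of the endpoints would miss. However, a diffusion meets a set
according to its capacity, whereas a straight branch meets it according to
its projection. We show that this difference can survive in the limit, even
on domains where the Dirichlet problem is classically solvable. The limit
can then depend on the diffusion factor.

Related distinctions are known in potential theory. Keldysh \cite{Kel}
characterizes by capacity the domains on which inner and outer
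approximations of the Dirichlet problem agree, and Herbst and Zhao \cite{HZ}
relate Kac regularity to functions that vanish almost everywhere outside the
domain. The closest work on the function space that arises here is that of
Eymard, Gallou\"et, Maltese, and Vincent \cite{EGMV} on directional traces.
On a disk minus a linear Cantor set of zero length, they show that a
function can have zero trace in every direction without belonging to
\(H^1_0\); see also \cite[Section~4.2]{EGMO}. Hinz, Chandler-Wilde, and
Hewett \cite{HCH} study kernels of traces with respect to a given measure.
To our knowledge, the limit of a stopped scheme on a general open set has
not been identified before.

For constant diffusion without drift or control, Theorem~\ref{thm:limit}
identifies this limit on every bounded open set. Its generator is the form
sum, in the sense of Kato \cite{Kato78}, of the one-dimensional Dirichlet
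operators along the branch directions. The stopped operator is not
symmetric, so product formulas do not apply to it directly. We use two
bounds instead. A stopped row absorbs a fixed fraction of its mass, and it
at most doubles the weight of a surviving branch. These reduce the problem
to two symmetric killed walks with the same Mosco limit. For nondegenerate
diffusion, Theorem~\ref{thm:capacity} gives a necessary and sufficient
condition for the limit to be the Dirichlet solution.
Theorem~\ref{thm:geometry} draws geometric consequences from the projection
theorems of Marstrand--Mattila and Besicovitch--Federer. These results hold
in mean square over translations of a Cartesian grid. On a general open set
we let \(h\to0\) first.

For controlled equations we work in the maximum norm, with
\(\dt,h^2/\dt\to0\). Theorem~\ref{thm:bellman} proves convergence for
uniformly parabolic HJB equations whenever paths that follow a suitable
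route cannot avoid the boundary. In the plane, this uses the loop argument
familiar from Beurling-type estimates for random walks \cite{LL}.
Theorem~\ref{thm:three} shows what can happen otherwise. If one control
detects part of the boundary and another does not, the Dirichlet condition
can turn into a Signorini condition. With a continuum of controls, this
occurs even when each control separately gives the Dirichlet solution in
mean square.

Sections~\ref{sec:prelim} and~\ref{sec:scheme} fix the setting and the
scheme. Section~\ref{sec:limit} computes the linear limit, and
Section~\ref{sec:identify} compares it with the Dirichlet solution.
Section~\ref{sec:bellman} treats HJB equations, and
Section~\ref{sec:examples} gives the examples. The appendix contains the
comparison principle for the obstacle problem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let \(O\subset\R^N\), \(N\ge2\), be any bounded open set, and put
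\[
K=\R^N\setminus O,\qquad \delta=\sqrt\dt,\qquad q=h^2/\dt,\qquad t_n=n\dt .
\]
We assume that \(T/\dt\) is an integer and that \(\delta,q\le1\). Elements
of \(L^2(O)\) are extended by zero, and \(\|\cdot\|\) is the \(L^2\) norm.
We write \(\pi_v\) for the orthogonal projection onto \(v^\perp\),
\(\Hd^s\) for Hausdorff measure, and \(\Hd^s_\infty\) for Hausdorff content.

Let \(\Capa\) be the capacity associated with the inner product
\((\cdot,\cdot)_1\) of \(H^1(\R^N)\). Quasi-everywhere (q.e.) means outside
a set of zero capacity; such sets are \(\Hd^{N-1}\)-null. For
\(w\in H^1(\R^N)\), let \(\widetilde w(x)\) be the limit of the averages of
\(w\) over \(B(x,r)\) as \(r\to0\), or zero if there is no limit. We use the
following standard facts \cite{AH,EG,FOT}.
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item Quasi-every point is a Lebesgue point of \(w\). For each fixed
direction, \(\widetilde w\) is locally absolutely continuous on almost every
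line in that direction.
\item \(w\in H^1_0(O)\) if and only if \(\widetilde w=0\) q.e.\ on \(K\).
\item \(\Capa(E)=\inf\{(w,w)_1:\widetilde w\ge1\text{ q.e.\ on }E\}\). For
compact \(E\), the minimizer \(e\) satisfies \(\widetilde e=1\) q.e.\ on
\(E\) and \((e,w)_1=\int\widetilde w\,d\varpi\) for all \(w\). Here the
equilibrium measure \(\varpi\) is finite, is carried by \(E\), and charges
no set of zero capacity.
\item The Newtonian potential (logarithmic if \(N=2\)) of a finite compactly
supported measure is finite q.e.
\end{enumerate}

\subsection{Problem setting and assumptions}

For \(\sigma^a(t,x)\in\R^{N\times p}\) and \(\mu^a(t,x)\in\R^N\), set
\(L^a=\frac12\tr(\sigma^a(\sigma^a)^\top D^2)+\mu^a\cdot D\). We consider
\begin{equation}\label{eq:hjb}
\begin{cases}
\displaystyle\inf_{a\in A}\{\partial_tu+L^au-r^au+f^a\}=0
 &\text{in }[0,T)\times O,\\
u=g&\text{on }([0,T)\times\partial O)\cup(\{T\}\times\overline O).
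\end{cases}
\end{equation}

\begin{assumption}[Data]\label{ass:data}
The control set \(A\) is a compact metric space. The coefficients are
bounded and continuous in \(a\). They are Lipschitz in \(x\) and
\(1/2\)-H\"older in \(t\), uniformly in \(a\), and \(r^a\ge0\). The function
\(g\) is bounded and uniformly continuous on \([0,T]\times\R^N\).
\end{assumption}

This assumption is in force throughout. In viscosity arguments we extend the
data constantly to \(t<0\) and continue the scheme there, so that \(t=0\) is
an interior time.

\subsection{Spatial discretization and interpolation}

The mesh has a locally finite set of vertices. Those in \(O\) are called
nodes. Each \(y\in O\) has active vertices \(x_i\) and weights
\(\lambda_i>0\) with
\begin{equation}\label{eq:interp}
\sum_i\lambda_i=1,\qquad |x_i-y|\le C_0h,\qquad
\Bigl|\sum_i\lambda_ix_i-y\Bigr|\le C_0h^2 .
\end{equation}
For a nodal function \(\Phi\) at time \(t\), define
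\begin{equation}\label{eq:screen}
I_t[\Phi](y)=\sum_{[y,x_i]\subset O}\lambda_i\Phi(x_i)
 +\sum_{[y,x_i]\not\subset O}\lambda_i\,g(t,x_i).
\end{equation}
Thus no unknown is read across the boundary. On the fitted meshes of
\cite{XY}, the second sum contains only boundary vertices, and
\eqref{eq:screen} is the interpolant used there. Formula \eqref{eq:screen}
also covers the unfitted grids \(z+h\mathbb Z^N\) with multilinear weights,
which are available for every \(O\).

\section{The stopped cubature scheme}\label{sec:scheme}

\subsection{Weights and update}

We recall the construction of \cite{CPS,XY}. Fix \(\rho_j>0\) and
\(\eta_j\in\R^p\setminus\{0\}\), \(1\le j\le M\), with \(\sum_j\rho_j=1\)
and \(\sum_j\rho_j\eta_j\eta_j^\top=I_p\). At a node \(x\), with
coefficients frozen at \((t_n,x,a)\), the branches are
\[
Y_j^\pm(s)=x\pm s\,\sigma^a\eta_j+s^2\mu^a,\qquad0\le s\le\delta .
\]
A branch is \emph{stopped} if it meets \(K\), and \(s_j^\pm\) is then its
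first contact parameter. Otherwise \(s_j^\pm=\delta\). The effective time
and the weights are
\begin{equation}\label{eq:weights}
\tau=\Bigl(\sum_j\frac{\rho_j}{s_j^+s_j^-}\Bigr)^{-1}\le\delta^2,\qquad
\omega_j^\pm=\frac{\tau\rho_j}{s_j^\pm(s_j^++s_j^-)} .
\end{equation}
The weights sum to one. At a fixed node, \(\tau\) has a positive lower bound
independent of \(a\). Starting from \(u_h=g\) at time \(T\), set
\begin{equation}\label{eq:scheme}
u_h^n(x)=\inf_{a\in A}\sum_{j,\pm}\omega_j^\pm
\Bigl[\frac{C_j^\pm}{1+r^a(s_j^\pm)^2}+f^a(s_j^\pm)^2\Bigr].
\end{equation}
Here \(C_j^\pm=g(t_n+(s_j^\pm)^2,Y_j^\pm(s_j^\pm))\) on a stopped branch,
and \(C_j^\pm=I_{t_{n+1}}[u_h^{n+1}](Y_j^\pm(\delta))\) otherwise. The sum
for one control is called a row. It is a \emph{stopped row} if one of its
branches is stopped.

A policy assigns a control to each node and time level. It defines a Markov
chain \((\mathsf t_k,X_k)\), which selects a branch with probability
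\(\omega_j^\pm\). If the branch is stopped, the chain is absorbed at the
contact time and point. Otherwise it moves to \((t_{n+1},x_i)\) with
probability \(\lambda_i\). It is absorbed there if the interpolation segment
\([Y_j^\pm(\delta),x_i]\) meets \(K\) or if \(t_{n+1}=T\). Before the
absorbing step, its branches and segments form a continuous path in \(O\).
Each step stays within \(C\delta\) of its starting point. Let \(\vartheta\)
be the absorption index. By backward induction, \(u_h\) is the infimum over
policies of
\begin{equation}\label{eq:cost}
J=\E\Bigl[\beta_\vartheta\,g(\mathsf t_\vartheta,X_\vartheta)
+\sum_{k<\vartheta}\beta_kf_k(\mathsf t_{k+1}-\mathsf t_k)\Bigr],
\qquad
\beta_k=\prod_{l<k}\frac1{1+r_l(\mathsf t_{l+1}-\mathsf t_l)},
\end{equation}
where \(f_k,r_k\) are the coefficients used at step \(k\). In particular,
\(|u_h|\le\|g\|_\infty+T\|f\|_\infty\).

\subsection{Consistency and absorption}

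The consistency calculation of \cite[Proposition~4.3]{XY} uses no regularity
of \(\partial O\). In terms of the chain, it gives
\begin{equation}\label{eq:cons}
\E\varphi(\mathsf t_1,X_1)-\varphi(t_n,x)
=\tau\bigl[(\partial_t+L^a)\varphi(t_n,x)+\mathcal R\bigr],
\qquad|\mathcal R|\le C(\delta+q)\|\varphi\|_{C^3}.
\end{equation}
Moreover, \(\E\mathsf t_1=t_n+\tau\). For time-independent \(\varphi\),
\begin{equation}\label{eq:cons2}
|\mathcal R|\le C\sup_{B(x,C\delta)}
\bigl[\delta(|D^2\varphi|+|D^3\varphi|)+q(|D\varphi|+|D^2\varphi|)\bigr].
\end{equation}
Indeed, \(\omega_j^+s_j^+=\omega_j^-s_j^-\) and
\(\sum_\pm\omega_j^\pm(s_j^\pm)^2=\tau\rho_j\), so Taylor's formula gives
the generator and the terms of order \(\delta\). The unstopped branches have
total weight at most \(2\tau/\delta^2\), so \eqref{eq:interp} gives the
terms of order \(q\).

\begin{lemma}[Absorption on a stopped row]\label{lem:row}
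Put \(\kappa=\frac12\min_j\rho_j\). Every unstopped branch satisfies
\(\omega_j^\pm\le\rho_j\). Every stopped row has a stopped branch of weight
at least \(\kappa\).
\end{lemma}

\begin{proof}
If \(s_j^\pm=\delta\), then \(\omega_j^\pm\le\tau\rho_j/\delta^2\le\rho_j\).
If all \(s_j^\pm\) equal \(\delta\), all weights are \(\rho_j/2\), and the
second claim holds. Otherwise choose \(j\) minimizing \(s_j^+s_j^-\), with
\(s_j^+\le s_j^-\), say. Then \(s_j^+<\delta\), so this branch is stopped.
Since \(\tau\ge s_j^+s_j^-\), we have
\(\omega_j^+\ge\rho_js_j^-/(s_j^++s_j^-)\ge\kappa\).
\end{proof}

\section{The linear limit on an arbitrary open set}\label{sec:limit}

In this section and the next, \(A\) is a singleton, \(\sigma\) is constant,
and \(\mu=r=f=0\). Put \(v_j=\sigma\eta_j\), so that
\(L=\frac12\sum_j\rho_j\partial_{v_j}^2\). The rank of \(\sigma\) is
arbitrary in this section.

For \(x\in O\), let \(U_{\delta,h}^n(x)\) be the value at \((t_n,x)\) of the
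scheme on the grid \(x+h\mathbb Z^N\). The squared \(L^2(O)\) error of this
function is the mean, over all translations of the grid, of the squared
discrete \(L^2\) error. The case \(h=0\) denotes the scheme with exact
evaluation at the branch endpoints.

\subsection{The limiting form}

\begin{definition}[Form domain]\label{def:V}
Let \(V\) consist of the \(w\in L^2(O)\) with the following property for each
\(v_j\ne0\): \(\partial_{v_j}w\in L^2(\R^N)\), and on almost every line
parallel to \(v_j\), the continuous representative of \(w\) vanishes at all
points of \(K\). Set
\[
\cE(w)=\frac12\sum_j\rho_j\|\partial_{v_j}w\|^2,\qquad w\in V .
\]
A set \(Z\) is \emph{invisible} if \(\Hd^{N-1}(\pi_{v_j}Z)=0\) for every
\(v_j\ne0\).
\end{definition}

The space \(V\) contains \(C_c^\infty(O)\). The form is closed, since
convergence in the form norm gives, along a subsequence, \(H^1\) convergence
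on almost every line parallel to \(v_j\). Let \(\mathsf H\ge0\) be the
associated self-adjoint operator on \(L^2(O)\). For smooth \(g\), define
\begin{equation}\label{eq:uV}
u^V(t)=g(t)+\int_t^Te^{-(s-t)\mathsf H}(\partial_tg+Lg)(s)\,ds
\qquad\text{in }L^2(O).
\end{equation}
If the \(v_j\) span \(\R^N\), then (S1) gives
\begin{equation}\label{eq:Vinv}
V=\{w\in H^1(\R^N):K\cap\{\widetilde w\ne0\}\text{ is invisible}\}.
\end{equation}

We call a sequence of pairs \((\delta,h)\) with \(\delta,q\to0\)
\emph{admissible} if either \(h=0\) throughout or the following condition
holds.
\begin{enumerate}
\item[(R)] The \(v_j\) span \(\R^N\), and \(\partial O=\Gamma\cup Z\), where
\(\Gamma\) is a countably \((N-1)\)-rectifiable Borel set. The set \(Z\) is
invisible and also has null projection along every nondegenerate
interpolation segment of the sequence.
\end{enumerate}
Under (R), the set \(\Gamma\) is covered, up to an \(\Hd^{N-1}\)-null set,
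by countably many \(C^1\) hypersurfaces \cite[Theorem~15.21]{Mat}. Each is
locally transversal to some \(v_j\). Hence, up to a null set, \(\Gamma\) is
a countable union of compact Lipschitz graphs over subsets of the
hyperplanes \(v_j^\perp\). Projection is bi-Lipschitz on each graph, so
\eqref{eq:Vinv} becomes
\begin{equation}\label{eq:Vrect}
V=\{w\in H^1(\R^N):w=0\text{ a.e.\ on }K,\quad
\widetilde w=0\ \ \Hd^{N-1}\text{-a.e.\ on }\Gamma\}.
\end{equation}

\subsection{Symmetric killed walks}

Let \(\Xi\) be the increment of the chain in the absence of a boundary, and
put \(Pw=\E w(\cdot+\Xi)\). The law of \(\Xi\) is symmetric, so \(P\) is a
self-adjoint contraction on \(L^2(\R^N)\). Let \(\cB\subset O\) be the set
of points with a stopped row. Let \(\cB'\supset\cB\) be the set of points of
\(O\) for which some branch or interpolation segment meets \(K\). The next
lemma shows that the strength of killing on these sets does not affect the
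limit.

\begin{lemma}[Limit of killed walks]\label{lem:mosco}
Along an admissible sequence, let \(m:\R^N\to[0,1]\) be Borel functions with
\(m=0\) on \(K\), \(m\le1/2\) on \(\cB\), and \(m=1\) on
\(O\setminus\cB'\). Put \(P_mw=mP(mw)\). Then
\[
\max_{t_n\le T}\|P_m^n\psi-e^{-t_n\mathsf H}\psi\|\longrightarrow0
\qquad\text{for every }\psi\in L^2(O).
\]
\end{lemma}

\begin{proof}
The form of \(\delta^{-2}(I-P_m)\) on \(L^2(O)\) is
\begin{equation}\label{eq:form}
\cE_\delta(w)=\delta^{-2}\int(1-m^2)w^2+\mathcal D_\delta(mw),\qquad
\mathcal D_\delta(z)=\frac{\E\|z(\cdot+\Xi)-z\|^2}{2\delta^2}.
\end{equation}
Set \(\cE=\infty\) outside \(V\). We show that \(\cE_\delta(w)\to\cE(w)\)
for \(w\in V\), and that \(\liminf\cE_\delta(w_\delta)\ge\cE(w)\) whenever
\(w_\delta\rightharpoonup w\) in \(L^2(O)\). This is Mosco convergence. It
implies strong resolvent convergence of \(\delta^{-2}(I-P_m)\) to
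\(\mathsf H\) \cite[Theorem~2.4.1]{Mosco}. Since the \(P_m\) are
contractions, strong resolvent convergence gives the assertion
\cite[Theorem~IX.3.6]{Kato}.

\step{Convergence on \(V\).}
Let \(w\in V\). For almost every \(x\in\cB'\), the function \(w\) is
absolutely continuous along a full branch followed by an interpolation
segment, and it vanishes somewhere on this path. If \(h=0\), this is
Definition~\ref{def:V}. Under (R), it follows from (S1) and
\eqref{eq:Vrect}, because \(K\cap\{\widetilde w\ne0\}\) has null projection
along both pieces. There are at most \(2^{N+1}M\) such paths, each of length
at most \(C\delta\). The Cauchy--Schwarz inequality and Fubini's theorem
give
\[
\int_{\cB'}w^2\le C\delta^2\sum_j
\int_{\{\dist(\cdot,K)\le C\delta\}}|\partial_{v_j}w|^2=o(\delta^2).
\]
The last step uses \(\partial_{v_j}w=0\) a.e.\ on \(K\). Thus the first term
in \eqref{eq:form} tends to zero, and \(\|w-mw\|=o(\delta)\). The seminorm
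\(\mathcal D_\delta^{1/2}\) is at most \(2\delta^{-1}\|\cdot\|\). Also
\(\mathcal D_\delta(w)\to\cE(w)\), since \(h/\delta\to0\). Hence
\(\cE_\delta(w)\to\cE(w)\).

\step{Lower bound for the energy.}
Passing to a subsequence, suppose that \(\cE_\delta(w_\delta)\le C\), and
put \(z_\delta=mw_\delta\). The first term in \eqref{eq:form} gives
\begin{equation}\label{eq:small}
\|z_\delta-w_\delta\|\le C\delta,\qquad
\|z_\delta\|_{L^2(\cB\cup K)}\le C\delta .
\end{equation}
In particular, \(z_\delta\rightharpoonup w\). Let \(\Xi_j\) be \(\Xi\)
conditioned on the branch \((j,+)\). By symmetry and Jensen's inequality,
\[
\mathcal D_\delta(z_\delta)\ge\frac12\sum_j\rho_j
\bigl\|\delta^{-1}(\E z_\delta(\cdot+\Xi_j)-z_\delta)\bigr\|^2 .
\]
The functions on the right converge to \(\partial_{v_j}w\) in distributions.
Therefore \(\partial_{v_j}w\in L^2(\R^N)\), and the lower bound follows once
we show that \(w\) has the vanishing property in Definition~\ref{def:V}.

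\step{Vanishing on graphs.}
Fix \(v=v_j\ne0\) and write points as \(y+sv\) with \(y\in v^\perp\). Let
\(E\subset v^\perp\) be a bounded Borel set, and let \(\phi\) be a bounded
Borel function with \(y+\phi(y)v\in K\) on \(E\). Under (R), assume also
that \(\phi\) is Lipschitz. The slab
\[
\Sigma_\delta=\{y+sv:y\in E,\ 0\le s-\phi(y)<\delta\}
\]
lies in \(\cB\cup K\) and has measure \(O(\delta)\). Let \(b\) be a most
probable value of \(\Xi_j\). Its probability is at least \(2^{-N}\), and
\(b=\delta v+O(h)\). Hence
\(d_\delta=\delta^{-1}(z_\delta(\cdot+b)-z_\delta)\) is bounded in \(L^2\)
and converges weakly to \(\partial_vw\). Its support lies in a fixed bounded
set. With \(\chi_\delta=\sum_{k\ge0}\one_{\Sigma_\delta+kb}\), telescoping
and \eqref{eq:small} give
\begin{equation}\label{eq:telescope}
\int\chi_\delta d_\delta=-\delta^{-1}\int_{\Sigma_\delta}z_\delta
=O(\delta^{1/2}).
\end{equation}

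Let \(\chi\) be the indicator of \(\{y+sv:y\in E,\ s\ge\phi(y)\}\). If
\(h=0\), then \(\chi_\delta=\chi\). Under (R), we claim that
\(\chi_\delta\to\chi\) in \(L^2_{\rm loc}\). Convergence in distributions
follows from Riemann sums. Extend \(\phi\) to a Lipschitz function on
\(v^\perp\), and write \(b=b'+\delta'v\) with \(b'\in v^\perp\). On the line
over \(y\), the set \(\Sigma_\delta+kb\) is contained in
\([\alpha_k,\alpha_k+\delta)\), where \(\alpha_k=k\delta'+\phi(y-kb')\). We
have \(\alpha_{k+1}-\alpha_k=\delta+O(h)\). Thus \(\chi_\delta\le2\), and
\(\{\chi_\delta=2\}\) has measure \(O(h/\delta)\) in each ball. On each
ball, \(\chi_\delta\) therefore converges weakly, and
\(\int\chi_\delta^2=\int\chi_\delta+o(1)\to\int\chi^2\). This proves the
claim.

Passing to the limit in \eqref{eq:telescope} gives
\(\int\chi\,\partial_vw=0\), that is, \(\int_Ew(y+\phi(y)v)\,dy=0\). The
same holds for every Borel subset of \(E\). So \(w(y+\phi(y)v)=0\) for almost
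every \(y\in E\).

Under (R), apply this to the graphs that make up \(\Gamma\) and use
\eqref{eq:Vrect}. If \(h=0\), apply it to the lower semicontinuous functions
\(\phi_c(y)=\min\{s\ge c:y+sv\in K\}\), \(c\in\mathbb Q\). On each line, the
resulting points are dense in its intersection with \(K\). In both cases
\(w\in V\).
\end{proof}

\subsection{Convergence of the stopped scheme}

\begin{theorem}[Limit of the stopped scheme]\label{thm:limit}
Let \(O\) be any bounded open set, let \(\sigma\) be constant and
uncontrolled, and let \(\mu=r=f=0\). The map \(g\mapsto u^V\) extends by
continuity in the supremum norm to all data in Assumption~\ref{ass:data},
and
\begin{equation}\label{eq:iterated}
\lim_{\delta\to0}\lim_{h\to0}\max_n\|U^n_{\delta,h}-u^V(t_n)\|=0 .
\end{equation}
The same error tends to zero along every admissible sequence.
\end{theorem}

\begin{proof}
Fix an admissible sequence. Let \(S\) be the one-step operator of the scheme
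with zero boundary data. Its kernel equals that of \(P\) at points of
\(O\setminus\cB'\), and it is at most that of \(P\) on \(\cB'\setminus\cB\).
On \(\cB\), Lemma~\ref{lem:row} shows that it is at most twice that of \(P\)
and that \(S\one_O\le1-\kappa\).

\step{Comparison with killed walks.}
Let \(P_0\) and \(P_1\) be the operators \(P_m\) for
\(m=\one_{O\setminus\cB'}\) and \(m=\one_O-\frac12\one_\cB\), respectively.
Fix \(k\ge1\). For \(n\ge1\), expand \(S^n\psi(x_0)\) as a sum over paths
\(x_0,\dots,x_n\) in \(O\). The paths that avoid \(\cB'\) contribute exactly
\(P_0^n\psi(x_0)\). The paths with at least \(k\) visits to \(\cB\) before
time \(n\) have total weight at most \((1-\kappa)^k\), by the Markov
property. Each remaining path has at most \(2^k\) times its weight under
\(P\). It carries at least \(4^{-k}\) times that weight in \(P_1^n\one_O\),
and it does not contribute to \(P_0^n\one_O\). Consequently,
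\[
|S^n\psi-P_0^n\psi|\le\|\psi\|_\infty
\bigl[(1-\kappa)^k+8^k(P_1^n\one_O-P_0^n\one_O)\bigr].
\]
Apply Lemma~\ref{lem:mosco} to \(P_0\) and \(P_1\), and then let
\(k\to\infty\). This gives
\begin{equation}\label{eq:Slimit}
\max_{t_n\le T}\|S^n\psi-e^{-t_n\mathsf H}\psi\|\to0,
\qquad\psi\in L^\infty(O).
\end{equation}
Since \(S\) is an \(L^\infty\) contraction, the convergence is uniform on
compact subsets of \(L^\infty(O)\).

\step{Boundary data.}
For smooth \(g\), put \(\psi=\partial_tg+Lg\) and
\(W^n=U^n_{\delta,h}-g(t_n)\). By \eqref{eq:cons},
\[
W^n=SW^{n+1}+\tau\bigl(\psi(t_n)+O(\delta+q)\bigr).
\]
We have \(\tau=\delta^2\) outside \(\cB\). Also
\(\sum_kS^k\one_\cB\le1/\kappa\), because
\(\kappa\one_\cB\le\one_O-S\one_O\). Hence
\[
W^n=\delta^2\sum_{k\ge0,\ t_{n+k}<T}S^k\psi(t_{n+k})+O(\delta+q)
\]
uniformly. By \eqref{eq:Slimit}, these sums converge to the integral in
\eqref{eq:uV}, uniformly in \(n\). The scheme is nonexpansive in \(g\) for
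the supremum norm, so its limit is too. Uniform approximation of \(g\) now
gives the extension and the convergence for general data.

\step{The limit \(h\to0\).}
For fixed \(\delta\), the weights \eqref{eq:weights} do not depend on \(h\).
The second sum in \eqref{eq:screen} occurs only if
\(0<\dist(x\pm\delta v_j,K)\le C_0h\), and the measure of this set of points
\(x\) tends to zero. Interpolation averages translations of size \(O(h)\).
Continuity of translations in \(L^2\) and backward induction give
\(U^n_{\delta,h}\to U^n_{\delta,0}\). Sequences with \(h=0\) are admissible,
so \eqref{eq:iterated} follows.
\end{proof}

\section{Identification of the boundary condition}\label{sec:identify}

Assume now that \(\sigma\sigma^\top\) is positive definite. The variational
Dirichlet solution is given by \eqref{eq:uV} with \(H^1_0(O)\) in place of
\(V\). For \(g=\Psi\in C_c^\infty(O)\), formula \eqref{eq:uV} reduces to
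\(u^V(t)=e^{-(T-t)\mathsf H}\Psi\). Therefore \(u^V\) is the Dirichlet
solution for all data if and only if \(V=H^1_0(O)\).

\subsection{A capacity criterion}

Fix an open ball \(D\supset\overline O\) and a cutoff
\(\zeta\in C_c^\infty(D)\) equal to one near \(\overline O\). Let \(e\) and
\(\varpi\) be the equilibrium potential and measure of the compact set
\(K_D=\overline D\setminus O\).

\begin{lemma}[A single test function]\label{lem:test}
If \(w\in V\), \(w\ge0\), and \((e,w)_1=0\), then \(w\in H^1_0(O)\).
\end{lemma}

\begin{proof}
Write \(w=w_0+w_1\), where \(w_0\in H^1_0(O)\) and \(w_1\perp H^1_0(O)\) in
\(H^1(\R^N)\). Since \(\widetilde w_1\ge0\) q.e.\ on \(K\), its negative
part lies in \(H^1_0(O)\). Orthogonality gives \(w_1\ge0\). Both \(w_1\) and
\(Dw_1\) vanish a.e.\ on \(K\). By (S2) and (S3), we have \((e,w_0)_1=0\)
and \(\zeta(1-e)\in H^1_0(O)\). Thus
\[
0=(e,w_1)_1=\int_Ow_1-(\zeta(1-e),w_1)_1=\int_Ow_1 ,
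\]
and \(w_1=0\).
\end{proof}

The space \(V\) is closed under taking positive and negative parts. To prove
\(V=H^1_0(O)\), it therefore suffices to consider \(w\ge0\).

\begin{theorem}[Capacity criterion]\label{thm:capacity}
In the setting of Theorem~\ref{thm:limit}, let \(\sigma\sigma^\top\) be
positive definite. The limit \(u^V\) is the Dirichlet solution for all data
if and only if
\begin{equation}\label{eq:criterion}
\Capa(K_D\setminus Z)=\Capa(K_D)\qquad\text{for every invisible set }Z .
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:criterion}, and let \(0\le w\in V\). The set
\(Z=K\cap\{\widetilde w\ne0\}\) is invisible. For every real \(s\), the
function \(e+sw\) is admissible in (S3) for \(K_D\setminus Z\). Its squared
norm is therefore at least \(\Capa(K_D)=(e,e)_1\). Hence \((e,w)_1=0\), and
Lemma~\ref{lem:test} applies.

Conversely, let \(V=H^1_0(O)\) and let \(Z\) be invisible. Take \(w\)
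admissible for \(K_D\setminus Z\), truncated so that \(0\le w\le1\). By
\eqref{eq:Vinv}, \(\zeta(1-w)\in V\). Hence \(\widetilde w=1\) q.e.\ on
\(\partial O\), by (S2). Since \(Z\) is Lebesgue null, \(w=1\) a.e.\ on
\(D\setminus\overline O\). So \(\widetilde w=1\) on this open set and at all
Lebesgue points on \(\partial D\). Thus \(w\) is admissible for \(K_D\),
which proves \eqref{eq:criterion}.
\end{proof}

The criterion depends only on the directions of the branches. Their lengths
and masses play no role.

\subsection{Projections, dimension, and rectifiability}

For \(\xi\in\partial O\), define the projection density
\[
\Theta(\xi,r)=r^{1-N}\max_{v_j\ne0}
\Hd^{N-1}\bigl(\pi_{v_j}(K\cap\overline B(\xi,r))\bigr).
\]

\begin{proposition}[A Wiener-type sufficient condition]\label{prop:wiener}
If \(\int_0^1\Theta(\xi,r)\,dr/r=\infty\) for \(\varpi\)-almost every
\(\xi\in\partial O\), then \(V=H^1_0(O)\). The integral diverges whenever
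\(\limsup_{r\to0}\Theta(\xi,r)>0\).
\end{proposition}

\begin{proof}
Let \(0\le w\in V\), and let \(\overline w_r\) be its average over
\(B(\xi,2r)\). Take \(j\) attaining the maximum in \(\Theta(\xi,r)\).
Consider the cylinder of height \(2r\) over the projection, centered at the
level of \(\xi\). It lies in \(B(\xi,2r)\) and has volume
\(2r^N\Theta(\xi,r)\). Almost every one of its axial segments contains a
zero of \(\widetilde w\). Hence the integral of \(w^2\) over the cylinder is
at most \(4r^2\int_{B(\xi,2r)}|Dw|^2\). Combining this with Poincar\'e's
inequality on the ball gives
\[
\Theta(\xi,r)\,\overline w_r^{\,2}\le Cr^{2-N}\int_{B(\xi,2r)}|Dw|^2 .
\]
By Fubini's theorem and (S4), applied to \(|Dw|^2dx\), the right-hand side
is integrable against \(dr/r\) on \((0,1)\) for quasi-every \(\xi\). The
hypothesis then forces \(\widetilde w=0\) \(\varpi\)-a.e.\ on
\(\partial O\). Also \(\widetilde w=0\) outside \(\overline O\). Thus
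\((e,w)_1=0\), and Lemma~\ref{lem:test} applies. The last assertion follows
from \(\Theta(\xi,r')\ge2^{1-N}\Theta(\xi,r)\) for \(r\le r'\le2r\).
\end{proof}

\begin{theorem}[Geometry of the limit]\label{thm:geometry}
In the setting of Theorem~\ref{thm:limit}, let \(p=N\), fix any cubature,
and take \(\sigma=Q\) orthogonal, so that \(L=\frac12\Delta\). Almost every
\(Q\) refers to Haar measure.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If \(N=2\) and quasi-every boundary point lies in a component of \(K\)
with more than one point, then \(V=H^1_0(O)\) for every \(Q\).
\item If there is \(s>N-1\) such that
\(\limsup_{r\to0}r^{-s}\Hd^s_\infty(K\cap\overline B(\xi,r))>0\) for
quasi-every \(\xi\in\partial O\), then \(V=H^1_0(O)\) for almost every
\(Q\).
\item Let \(\partial O\) have \(\sigma\)-finite \(\Hd^{N-1}\) measure, with
rectifiable part \(\Gamma\). Fix a sequence with \(\delta,q\to0\). For
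almost every \(Q\), the space \(V\) is given by \eqref{eq:Vrect}, and
\(\max_n\|U^n_{\delta,h}-u^V(t_n)\|\to0\) along the sequence. If
\(\partial O\) is countably rectifiable, this holds for every \(Q\).
\end{enumerate}
\end{theorem}

\begin{proof}
(a) At such a point \(\xi\) and for small \(r\), the set
\(K\cap\overline B(\xi,r)\) contains a continuum of diameter at least \(r\).
Its projection along one of two independent directions \(v_j\) is an
interval of length at least \(cr\). Apply Proposition~\ref{prop:wiener}.

(b) Fix such a point \(\xi\). Frostman's lemma \cite[Theorem~8.8]{Mat} gives
radii \(r_k\to0\) and probability measures \(\nu_k\) on
\(K\cap\overline B(\xi,r_k)\) with \(\nu_k(B(x,r))\le C_\xi(r/r_k)^s\). By
\cite[Theorem~9.7]{Mat}, the squared \(L^2\) norm of the projected density
of \(\nu_k\), averaged over directions, is bounded by a multiple of its
\((N-1)\)-energy. The Cauchy--Schwarz inequality then gives
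\[
\int_{|v|=1}\frac{dv}{\Hd^{N-1}(\pi_v(K\cap\overline B(\xi,r_k)))}
\le C\iint\frac{d\nu_k(x)\,d\nu_k(y)}{|x-y|^{N-1}}\le C'_\xi r_k^{1-N}.
\]
By Fatou's lemma, \(\limsup_k\Theta(\xi,r_k)>0\) for almost every \(Q\). The
function \(\Theta\) is upper semicontinuous in \((\xi,r,Q)\). Fubini's
theorem for \(\varpi\) and Haar measure shows that
Proposition~\ref{prop:wiener} applies for almost every \(Q\).

(c) The set \(Z=\partial O\setminus\Gamma\) is a countable union of purely
unrectifiable Borel sets of finite \(\Hd^{N-1}\) measure. By the
Besicovitch--Federer theorem \cite[Theorem~18.1]{Mat}, it has null
projection along almost every direction. The branches and interpolation
segments of the sequence are parallel to countably many vectors
\(b-\delta Q\eta_j\), \(b\in h\mathbb Z^N\). The point \(\delta Q\eta_j\) is
uniformly distributed on a sphere, so the direction of each such vector has
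an absolutely continuous law. Hence (R) holds for almost every \(Q\). It
holds for every \(Q\) if \(\Hd^{N-1}(Z)=0\). Apply Theorem~\ref{thm:limit}.
\end{proof}

\begin{remark}[Failure of the Dirichlet condition]
Let \(O=D\setminus K_0\), where \(D\) is a ball and \(K_0\subset D\) is
compact with positive capacity. If \(K_0\) is invisible, then
\(V=H^1_0(D)\ne H^1_0(O)\). This happens for every \(Q\) when
\(\Hd^{N-1}(K_0)=0\), as in the example of \cite{EGMV}. It happens for
almost every \(Q\) when \(K_0\) is the four-corner Cantor set, so (b) fails
at \(s=N-1\). Let \(\mathsf C\) be the middle-third Cantor set. The set
\(\mathsf C\times\mathsf C\) has dimension greater than one and is invisible
along the axes, so the exceptional rotations in (b) cannot be dropped. The
set \(\mathsf C\times\{0\}\times[0,1]\) shows that (a) fails for \(N=3\).
\end{remark}

\section{Uniform convergence for HJB equations}\label{sec:bellman}

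We return to \eqref{eq:hjb} and to arbitrary meshes satisfying
\eqref{eq:interp}. Assume that
\begin{equation}\label{eq:elliptic}
\sigma^a(\sigma^a)^\top\ge\lambda_*I\qquad\text{for some }\lambda_*>0 .
\end{equation}
Fix a sequence of discretizations with \(\delta,q\to0\).

\subsection{Attainment of boundary data}

We say that a family of policies \emph{absorbs at} \(\xi\in\partial O\) if
the following holds. For all \(R,\gamma>0\) there is \(r>0\) such that, on
all sufficiently fine discretizations, the chain started at any node in
\(B(\xi,r)\) leaves \(B(\xi,R)\) unabsorbed with probability at most
\(\gamma\). This is required for every starting time and every policy in the
family.

\begin{lemma}[Boundary values]\label{lem:boundary}
If a family of policies absorbs at \(\xi\), then its costs \eqref{eq:cost}
tend to \(g(t,\xi)\), uniformly over the family, as \(\delta,q\to0\) and the
starting point tends to \((t,\xi)\). The same holds for all policies at
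points of \(\{T\}\times\overline O\).
\end{lemma}

\begin{proof}
Let the chain start at \((t_n,x)\), and apply \eqref{eq:cons} to
\(|\cdot-x|^2\). Its expected increment is at most \(C\tau\) everywhere. It
is at least \(\lambda_*\tau/2\) in \(B(\xi,R)\) when \(x\in B(\xi,R)\) and
\(R,\delta,q\) are small. The expected time increment is \(\tau\). Optional
stopping gives
\[
\E|X_\vartheta-x|^2\le C\,\E(\mathsf t_\vartheta-t_n),\qquad
\E(\mathsf t_\vartheta-t_n)\le C(R+\delta)^2+T\gamma ,
\]
the second bound for \(x\in B(\xi,r)\). Near the terminal time we use
\(\mathsf t_\vartheta-t_n\le T-t_n\) instead. In both cases the two
expectations tend to zero. The claim follows from \eqref{eq:cost} and the
uniform continuity of \(g\).
\end{proof}

\begin{lemma}[Reaching a prescribed ball]\label{lem:steer}
There are \(c_0,C_1,q_0>0\) with the following property. Let
\(C_1\delta\le\varepsilon\le1\), \(q\le q_0\), and \(y\in\R^N\). Under every
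policy, the chain started in \(B(y,2\varepsilon)\) is absorbed or enters
\(B(y,\varepsilon)\), without first leaving \(B(y,4\varepsilon)\)
unabsorbed, with probability at least \(c_0\).
\end{lemma}

\begin{proof}
Put \(\varphi(x)=\exp(-\Lambda|x-y|^2/\varepsilon^2)\). On the annulus
\(\varepsilon\le|x-y|<4\varepsilon\),
\[
L^a\varphi\ge\varepsilon^{-2}(2\lambda_*\Lambda^2-C\Lambda)\varphi
\ge c\,\varepsilon^{-2}
\]
for a fixed large \(\Lambda\). By \eqref{eq:cons2},
\(|\mathcal R|\le C\varepsilon^{-2}(\delta/\varepsilon+q)\). For large
\(C_1\) and small \(q_0\), the sequence \(\varphi(X_k)\) is therefore a
submartingale until absorption or exit from the annulus. Optional stopping
gives the claim with \(c_0=e^{-4\Lambda}-e^{-16\Lambda}\).
\end{proof}

\subsection{Shielded boundaries}

\begin{definition}[Shielded point]\label{def:shield}
A point \(\xi\in\partial O\) is \emph{shielded} if there is an integer \(m\)
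such that the following holds for arbitrarily small \(\varepsilon>0\). There
are points \(y_0=\xi,y_1,\dots,y_m\) with \(|y_k-y_{k-1}|\le\varepsilon\)
for which no continuous path \(\mathsf c:[0,m]\to O\) satisfies
\[
|\mathsf c(k)-y_k|<\varepsilon\quad(0\le k\le m),\qquad
\mathsf c([k-1,k])\subset B(y_k,5\varepsilon)\quad(1\le k\le m).
\]
\end{definition}

\begin{lemma}[Examples of shielded points]\label{lem:shield}
A point \(\xi\in\partial O\) is shielded in either of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item It lies on a Lipschitz graph over a closed \((N-1)\)-dimensional ball,
possibly on its rim, and this graph is contained in \(K\).
\item \(N=2\), and the component of \(K\) containing \(\xi\) has more than
one point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a point of the graph within \(C\varepsilon\) of \(\xi\) whose
base point is at least \(10\varepsilon\) from the rim. Let the \(y_k\) go to
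a point \(C'\varepsilon\) below it and then vertically to a point
\(C'\varepsilon\) above it. If \(C'\) is large in terms of the Lipschitz
constant, every path that follows these points crosses the graph.

(b) The square annulus
\(\{50\varepsilon\le|x-\xi|_\infty\le100\varepsilon\}\) is the union of four
rectangles of size \(200\varepsilon\times50\varepsilon\). Let the \(y_k\)
trace their long midlines in turn, each extended by \(10\varepsilon\) at both
ends. A path that follows these points crosses every rectangle lengthwise.
The four crossings separate \(\xi\) from the exterior of the annulus. For
small \(\varepsilon\), they must meet the component of \(\xi\).

In both cases the number of points is independent of \(\varepsilon\).
\end{proof}

\begin{theorem}[Convergence without a smooth barrier]\label{thm:bellman}
Suppose that Assumption~\ref{ass:data}, \eqref{eq:interp}, and
\eqref{eq:elliptic} hold, and that every point of \(\partial O\) is
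shielded. Then \eqref{eq:hjb} has a unique continuous viscosity solution
\(u\) attaining its data pointwise. For every cubature,
\[
\max_{n,\,x}|u_h^n(x)-u(t_n,x)|\to0\qquad\text{as }\dt\to0,\ h^2/\dt\to0,
\]
where the maximum is over all time levels and nodes. In particular, this
holds on every bounded planar open set whose complement has no one-point
component.
\end{theorem}

\begin{proof}
We show that the family of all policies absorbs at each
\(\xi\in\partial O\). Let \(\varepsilon\le1\) be a scale from
Definition~\ref{def:shield}, and let \(\delta/\varepsilon\) and \(q\) be
small. Start the chain in \(B(\xi,\varepsilon)\), and apply
Lemma~\ref{lem:steer} successively with \(y_1,\dots,y_m\). If all \(m\)
stages succeeded without absorption, the branches and segments would form a
forbidden path in \(O\). So, with probability at least \(c_0^m\), the chain
does not leave \(B(\xi,(m+4)\varepsilon)\) unabsorbed.

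Given \(R\in(0,1)\) and \(k\), choose such scales with
\((m+5)\varepsilon_l<\varepsilon_{l+1}\) for \(1\le l<k\) and
\((m+5)\varepsilon_k<R\). When the chain first leaves
\(B(\xi,(m+4)\varepsilon_l)\), it is in \(B(\xi,\varepsilon_{l+1})\). By the
Markov property, it travels unabsorbed from \(B(\xi,\varepsilon_1)\) to the
complement of \(B(\xi,R)\) with probability at most \((1-c_0^m)^k\). This
proves absorption.

Let \(\overline u\) and \(\underline u\) be the upper and lower half-relaxed
limits of \(u_h\). By Lemma~\ref{lem:boundary}, both equal \(g\) on the
lateral and terminal boundary. On compact subsets of \(O\), no branch or
segment eventually meets \(K\), and the scheme is monotone and consistent.
The argument of \cite{BS} shows that \(\overline u\) is a subsolution and
\(\underline u\) a supersolution there. On any bounded open set, a
semicontinuous subsolution and supersolution that are ordered pointwise on
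the parabolic boundary are ordered everywhere
\cite[Theorem~8.2 and Example~3.6]{CIL}. Thus
\(\overline u=\underline u\), which gives existence and uniform convergence.
The same comparison gives uniqueness.
\end{proof}

\section{Examples with a controlled diffusion factor}\label{sec:examples}

Let \(D\subset\R^2\) be the disk of radius \(2\) centered at
\((\frac12,\frac12)\), and let \(O=D\setminus K_0\) with
\(K_0\subset[0,1]^2\) compact. We use the column cubature
\(\eta_j=\sqrt2e_j\), \(\rho_j=1/2\), and Cartesian grids with bilinear
weights. Take
\[
A\subset SO(2),\qquad\sigma^a=a,\qquad\mu^a=r^a=f^a=0 .
\]
For every \(A\), the equation is \(\partial_tu+\frac12\Delta u=0\). Let
\(u_O\) and \(u_D\) be its Dirichlet solutions with data \(g\) on \(O\) and
on \(D\). The thin obstacle problem asks for a continuous function \(u_S\),
equal to \(g\) on the lateral and terminal boundary of \([0,T]\times D\),
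such that
\begin{equation}\label{eq:signorini}
\begin{cases}
\partial_tu_S+\frac12\Delta u_S\ge0&\text{in }[0,T)\times D,\\
u_S\le g&\text{on }[0,T)\times K_0,\\
\partial_tu_S+\frac12\Delta u_S=0&\text{outside }\{x\in K_0,\ u_S=g\}.
\end{cases}
\end{equation}

\subsection{A sufficient condition for an obstacle limit}

In both examples, \(K_0\) carries a measure \(\nu\) with
\begin{equation}\label{eq:regular}
cr^s\le\nu(B(\xi,r))\le Cr^s\qquad(\xi\in K_0,\ 0<r\le1)
\end{equation}
for some \(s\ge1\). Consider the following properties of sufficiently fine
discretizations.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item There is a policy on each grid such that, for every \(C_2\), the chain
started within \(C_2\delta\) of \(K_0\) is absorbed before moving a distance
\(C_3\delta\) with probability at least \(c>0\). Here \(c\) and \(C_3\)
depend only on \(C_2\).
\item At each node there is a control for which no branch and no
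interpolation segment meets \(K_0\).
\end{enumerate}

\begin{proposition}[Optional absorption]\label{prop:obstacle}
Under \eqref{eq:regular}, the policies in \textup{(P1)} absorb at every
point of \(K_0\). If \textup{(P2)} also holds, then \eqref{eq:signorini} has
a unique solution, and \(u_h\to u_S\) uniformly.
\end{proposition}

\begin{proof}
\step{Absorption.}
For \(\xi\in K_0\) and \(r\le1\), define
\[
W(x)=\frac{r^{1/2}}{\nu(B(\xi,r))}\int_{B(\xi,r)}|x-y|^{-1/2}\,d\nu(y).
\]
By \eqref{eq:regular}, \(W\le C\) everywhere. Also \(W\ge2^{-1/2}\) on
\(B(\xi,r)\) and \(W\le8^{-1/2}\) outside \(B(\xi,9r)\). In the plane,
\(\Delta|x|^{-1/2}=\frac14|x|^{-5/2}\). For the kernel
\(|\cdot-y|^{-1/2}\) and \(|x-y|\ge C_2\delta\), the remainder
\eqref{eq:cons2} is at most \(C(C_2^{-1}+q)|x-y|^{-5/2}\). Fix \(C_2\)
large. Then \(W(X_k)\) is a submartingale until the chain is absorbed or
comes within \(C_2\delta\) of \(K_0\). Started in \(B(\xi,r)\), it does one
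of these before leaving \(B(\xi,9r)\) with probability at least
\((2^{-1/2}-8^{-1/2})/C\).

If \(r/\delta\) is large, (P1) now shows that the chain leaves
\(B(\xi,10r)\) unabsorbed with probability at most \(1-c'\), where \(c'>0\)
is independent of \(r\). Iteration over the radii \(11^kr\) proves
absorption.

\step{The limit.}
Let \(\overline u,\underline u\) be the half-relaxed limits on
\([0,T]\times\overline D\). The points of \(\partial D\) are shielded, so
both limits equal \(g\) on the lateral and terminal boundary of this
cylinder. Since \(u_h\) is at most the cost of any policy,
Lemma~\ref{lem:boundary} gives \(\overline u\le g\) on \(K_0\). By (P2),
away from \(\partial D\) the value \(u_h^n(x)\) is at most an unstopped row
that reads only nodal values. Hence \(\overline u\) is a subsolution in all
of \(D\).

The function \(\underline u\) is a supersolution in \(O\). Now let a smooth
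\(\varphi\) touch it strictly from below at a point of \([0,T)\times K_0\)
where \(\underline u<g\). Take nearby discrete local minimum points of
\(u_h-\varphi\), with minimum values \(c_h\to0\). Near these points,
\(g\ge\varphi+c_h\). So every value read by any row, including the boundary
values, is at least the corresponding value of \(\varphi+c_h\). By
\eqref{eq:scheme} and \eqref{eq:cons},
\[
0\ge\inf_{a\in A}\tau(a)
\bigl(\partial_t\varphi+\tfrac12\Delta\varphi+o(1)\bigr),
\]
where \(o(1)\) is uniform in \(a\). At each node \(\inf_a\tau(a)>0\), so
\(\partial_t\varphi+\frac12\Delta\varphi\le0\) at the contact point.
Lemma~\ref{lem:comparison} gives \(\overline u\le\underline u\). The common
limit solves \eqref{eq:signorini}, and the same lemma gives uniqueness.
\end{proof}

\subsection{Different limits for the same equation}

Let \(\mathsf C\) be the middle-third Cantor set. Let \(\mathsf C_+\) be the
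Cantor set of length \(1/2\) obtained from \([0,1]\) by removing middle
intervals of length \(4^{-k}\) at stage \(k\). Put
\[
Q_*=\frac15\begin{pmatrix}4&-3\\3&4\end{pmatrix}.
\]

\begin{theorem}[Dependence of the limit on the control set]\label{thm:three}
In the setting of this section, let \(\dt\to0\) and \(h^2/\dt\to0\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Let \(K_0=\mathsf C\times\mathsf C\), and suppose that the grid lines
avoid \(K_0\), as they do for almost every translation. Then, uniformly over
all nodes and time levels,
\[
u_h\to u_D\ \text{ if }A=\{I\},\qquad
u_h\to u_O\ \text{ if }A=\{Q_*\},\qquad
u_h\to u_S\ \text{ if }A=\{I,Q_*\}.
\]
\item Let \(K_0=\mathsf C_+\times\{0\}\). For every singleton \(A\), the
scheme converges to \(u_O\) in mean square over grid translations. For
\(A=SO(2)\), it converges uniformly to \(u_S\) on all grids with no vertex
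on the axis \(x_2=0\).
\end{enumerate}
In both cases, \(u_D\), \(u_O\), and \(u_S\) are distinct for some
\(g\in C_c^\infty(O)\).
\end{theorem}

\begin{proof}
Condition \eqref{eq:regular} holds with \(s=\log4/\log3\) in (a) and
\(s=1\) in (b).

\step{The control \(I\) in \textup{(a)}.}
Its branches lie on grid lines, and so do its interpolation segments. This
proves (P2) whenever \(I\in A\). For \(A=\{I\}\), the scheme coincides with
the scheme on \(D\), and Theorem~\ref{thm:bellman} gives the limit \(u_D\).

\step{The control \(Q_*\) in \textup{(a)}.}
We verify (P1), starting with the classical covering argument for linear
images of \(\mathsf C\times\mathsf C\). For a square \(\Sigma\) in the
construction of \(K_0\), with lower left corner \(z\) and side \(\ell\), put
\[
p_\Sigma(x)=\frac{4(x_1-z_1)+3(x_2-z_2)}\ell .
\]
This function is constant along \(v=Q_*\eta_2\) and maps \(\Sigma\) onto
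\([0,7]\). The four children of \(\Sigma\) have coordinates
\(3p_\Sigma-b\), \(b\in\{0,6,8,14\}\). Both intervals \(J=[0,7]\) and
\(J=[\frac12,\frac{13}2]\) satisfy \(3J\subset\bigcup_b(b+J)\). Hence, if
\(p_\Sigma(x)\in J\), there is a nested sequence of descendants
\(\Sigma'\), one in each generation, with \(p_{\Sigma'}(x)\in J\). In
particular,
\begin{equation}\label{eq:opaque}
p_\Sigma(x)\in[0,7]\quad\Longrightarrow\quad
(x+\R v)\cap K_0\cap\Sigma\ne\emptyset .
\end{equation}

We may assume \(C_2\ge\max\{C_1,1\}\). Start within \(C_2\delta\) of a point
of \(K_0\), and choose a square \(\Sigma\) containing that point with
\(4C_2\delta\le\ell\le12C_2\delta\). The starting node is at distance less
than \(\ell\) from the center of \(\Sigma\). By Lemma~\ref{lem:steer}, with
probability at least \(c_0\) the chain is absorbed or reaches a node \(x\)
within \(\ell/2\) of the center, after moving a distance \(O(\delta)\). At
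such a node, \(p_\Sigma(x)\in[1,6]\). Choose a descendant \(\Sigma'\) with
side in \([\delta/30,\delta/10]\) and
\(p_{\Sigma'}(x)\in[\frac12,\frac{13}2]\).

There are a sign and an integer \(0\le k\le C\) such that
\(x\pm k\delta v\) is within \(\delta|v|/2\) of a point of \(\Sigma'\).
Prescribe this branch \(k\) times. Until the first stopped row, each choice
has probability \(1/4\). The total displacement caused by interpolation is
\(O(kh)=o(\delta)\). If neither absorption nor a stopped row occurs earlier,
the chain therefore reaches a node \(x'\) with \(p_{\Sigma'}(x')\in[0,7]\)
and \(\Sigma'\subset B(x',\delta|v|)\). By \eqref{eq:opaque}, the row at
\(x'\) is stopped. Lemma~\ref{lem:row} gives (P1) with
\(c=c_04^{-C}\kappa\).

For \(A=\{Q_*\}\), the only policy thus absorbs at every point of
\(\partial O\). The last paragraph of the proof of
Theorem~\ref{thm:bellman} gives uniform convergence to the classical
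Dirichlet solution \(u_O\). For \(A=\{I,Q_*\}\), both (P1) and (P2) hold,
and Proposition~\ref{prop:obstacle} gives the limit \(u_S\).

\step{Part \textup{(b)}.}
The boundary is rectifiable. For each rotation, one branch direction is
transversal to the axis, so \eqref{eq:regular} for the length measure gives
\(\Theta\ge c\) on \(K_0\). The same bound is clear on \(\partial D\).
Proposition~\ref{prop:wiener} and Theorem~\ref{thm:geometry}(c) prove the
assertion for singletons.

Let \(A=SO(2)\). For (P1), point the branch \((1,+)\) at a nearest point of
\(K_0\). Either the row is stopped, or with probability \(1/4\) the distance
to \(K_0\) decreases by at least \(\sqrt2(\delta-h)\ge\delta\). After at
most \(C_2\) such steps the row is stopped, and Lemma~\ref{lem:row} applies.

For (P2), fix a node \(x\). As \(a\) varies, each endpoint
\(y=x\pm\delta a\eta_j\) runs over a circle. Every vertex \(x_i\), including
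\(x\), lies off the axis. The directions from \(x_i\) to \(K_0\) therefore
form a closed nowhere dense set. Any arc of the circle subtends an interval
of directions at \(x_i\). Hence the set of \(a\) for which \([x_i,y]\) meets
\(K_0\) is closed and nowhere dense. Only finitely many vertices can be
active, so some control avoids all these sets.
Proposition~\ref{prop:obstacle} gives the limit \(u_S\).

\step{The three solutions differ.}
Choose \(g\in C_c^\infty(O)\) odd under \(x_1\mapsto1-x_1\), nonnegative for
\(x_1>1/2\), and not identically zero. For \(t<T\), the function \(u_D\) is
positive on the right half of \(K_0\) and negative on the left half. The
function \(u_O\) vanishes q.e.\ on \(K_0\), and both halves have positive
capacity. Finally, \(u_S\le u_D\) by the maximum principle, and \(u_S\le0\)
on \(K_0\). So \(u_S\) differs from \(u_D\) on the right half and from
\(u_O\) on the left half.
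\end{proof}

\begin{remark}[Weak solutions and fitted vertices]
All three limits are weak Dirichlet viscosity solutions on \(O\) in the
sense of \cite[Definition~2.4]{XY}, since at each point of \(K_0\) they
satisfy either the equation or the boundary condition. The failure for
\(A=\{I\}\) also persists if the cells meeting \(K_0\) are triangulated with
additional interior vertices on \(K_0\). The rows at the original nodes
interpolate only along the original edges, so their values do not change.
\end{remark}

\section{Conclusions}

For constant diffusion without drift or control, first-contact stopping has
a mean-square limit on every bounded open set when \(h\to0\) before
\(\dt\to0\). In the nondegenerate case, this limit is the Dirichlet solution
for all data exactly when invisible sets can be deleted without loss of
capacity. For uniformly parabolic HJB equations on shielded domains, the
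fully discrete scheme converges uniformly with no smooth barrier.

Beyond these domains, the diffusion factor can determine the boundary value
problem that is solved. Adding a control that leaves the equation unchanged
can replace the Dirichlet condition by a thin obstacle. We have not
identified the controlled limit on an arbitrary open set, and none of the
results includes a rate of convergence.

\appendix

\section{Comparison for the thin obstacle problem}

\begin{lemma}[Obstacle comparison]\label{lem:comparison}
Let \(v\) and \(w\) be bounded on \([0,T]\times\overline D\), with \(v\)
upper and \(w\) lower semicontinuous, and let \(v\le w\) on the lateral and
terminal boundary. Suppose that \(v\) is a viscosity subsolution of
\(\partial_tu+\frac12\Delta u=0\) in \([0,T)\times D\) with \(v\le g\) on
\([0,T)\times K_0\). Suppose that \(w\) satisfies the supersolution
inequality at all points outside \(\{x\in K_0,\ w\ge g\}\). Then \(v\le w\).
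\end{lemma}

\begin{proof}
Fix \(\gamma>0\). We claim that \(z=\max\{v-w,2\gamma\}\) is a subsolution
in \([0,T)\times D\). For the heat equation, a subsolution minus a
supersolution is a subsolution. This proves the claim away from \(K_0\).

Let \((t_0,\xi)\in[0,T)\times K_0\), and put \(c=g(t_0,\xi)-\gamma\). In a
neighborhood of this point, \(g>c\) and \(v\le c+2\gamma\). There
\(\min\{w,c\}\) is a supersolution. Indeed, a lower test function touches
either the constant \(c\), or \(w\) at a point where \(w<g\). In the same
neighborhood,
\[
z=\max\{v-\min\{w,c\},\,2\gamma\},
\]
which proves the claim. The maximum principle gives \(z\le2\gamma\). Let
\(\gamma\to0\).
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} D.~R. Adams and L.~I. Hedberg, \emph{Function Spaces and
Potential Theory}, Springer, 1996.

\bibitem{BS} G. Barles and P.~E. Souganidis, \emph{Convergence of
approximation schemes for fully nonlinear second order equations},
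Asymptotic Anal. \textbf{4} (1991), 271--283.

\bibitem{CPS} E. Carlini, A. Picarelli, and F.~J. Silva, \emph{A
semi-Lagrangian scheme for Hamilton--Jacobi--Bellman equations with
Dirichlet boundary conditions}, arXiv:2503.20283.

\bibitem{CIL} M.~G. Crandall, H. Ishii, and P.-L. Lions, \emph{User's guide
to viscosity solutions of second order partial differential equations},
Bull. Amer. Math. Soc. \textbf{27} (1992), 1--67.

\bibitem{DJ} K. Debrabant and E.~R. Jakobsen, \emph{Semi-Lagrangian schemes
for linear and fully non-linear diffusion equations}, Math. Comp.
\textbf{82} (2013), 1433--1462.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine
Properties of Functions}, CRC Press, 1992.

\bibitem{EGMO} R. Eymard, T. Gallou\"et, D. Maltese, and L. Oger, \emph{The
omnidirectional trace in \(H^1(\Omega)\)}, arXiv:2605.18056.

\bibitem{EGMV} R. Eymard, T. Gallou\"et, D. Maltese, and Y. Vincent,
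\emph{Trace operator on \(H^1(\Omega)\) for general open bounded domains},
arXiv:2502.02107.

\bibitem{FOT} M. Fukushima, Y. Oshima, and M. Takeda, \emph{Dirichlet Forms
and Symmetric Markov Processes}, 2nd ed., de Gruyter, 2011.

\bibitem{HZ} I.~W. Herbst and Z. Zhao, \emph{Sobolev spaces, Kac-regularity,
and the Feynman--Kac formula}, Seminar on Stochastic Processes 1987,
Birkh\"auser, 1988, 171--191.

\bibitem{HCH} M. Hinz, S.~N. Chandler-Wilde, and D.~P. Hewett, \emph{Kernels
of trace operators via fine continuity}, arXiv:2507.04536.

\bibitem{JS} M. Jensen and I. Smears, \emph{On the notion of boundary
conditions in comparison principles for viscosity solutions},
arXiv:1703.07313.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators},
2nd ed., Springer, 1976.

\bibitem{Kato78} T. Kato, \emph{Trotter's product formula for an arbitrary
pair of self-adjoint contraction semigroups}, Topics in Functional Analysis,
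Academic Press, 1978, 185--195.

\bibitem{Kel} M.~V. Keldysh, \emph{On the solvability and stability of the
Dirichlet problem}, Uspekhi Mat. Nauk \textbf{8} (1941), 171--231.

\bibitem{LL} G.~F. Lawler and V. Limic, \emph{Random Walk: A Modern
Introduction}, Cambridge University Press, 2010.

\bibitem{Mat} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean
Spaces}, Cambridge University Press, 1995.

\bibitem{Mosco} U. Mosco, \emph{Composite media and asymptotic Dirichlet
forms}, J. Funct. Anal. \textbf{123} (1994), 368--421.

\bibitem{PRR} A. Picarelli, C. Reisinger, and J. Rotaetxe Arto, \emph{Some
regularity and convergence results for parabolic Hamilton--Jacobi--Bellman
equations in bounded domains}, arXiv:1710.11284.

\bibitem{RR} C. Reisinger and J. Rotaetxe Arto, \emph{Boundary treatment and
multigrid preconditioning for semi-Lagrangian schemes applied to
Hamilton--Jacobi--Bellman equations}, J. Sci. Comput. \textbf{72} (2017),
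198--230.

\bibitem{SW} G.~H. Shortley and R. Weller, \emph{The numerical solution of
Laplace's equation}, J. Appl. Phys. \textbf{9} (1938), 334--348.

\bibitem{XY} H. Xu and X. Yue, \emph{Error bounds for boundary-stopped
positive cubature schemes for degenerate Hamilton--Jacobi--Bellman
equations}, arXiv:2609.17186.

\end{thebibliography}

\end{document}
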